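# A Risk Allocation Proof of the Importance Sampling Bound for Chance-Constrained DC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Renewable generation makes power injections random, so a dispatch computed from sampled scenarios needs a security guarantee. Lukashevich, Gorchakov, Vorobev, Deka and Maximov gave one for the joint chance-constrained DC optimal power flow with importance-sampled scenarios. Their proof rests on the Calafiore–Campi theorem on random convex programs. This paper gives a short self-contained proof that uses one derivative, Jensen's inequality and the union bound. We divide the admissible risk among the operating limits according to how much they overlap, and then treat each limit separately. The argument covers every feasible point of the scenario problem, needs neither convexity nor uniqueness, and removes the number of decision variables from the sample size.

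**Index Terms**—chance-constrained optimization, scenario approach, importance sampling, optimal power flow

## I. Introduction

Wind and solar generation force grid operators to choose a dispatch before the injections are known. The joint chance-constrained optimal power flow (OPF) asks for the cheapest dispatch that keeps all operating limits with probability at least $1-\eta$. The scenario approach replaces this requirement by feasibility on $N$ sampled fluctuations. The basic question is how large $N$ must be.

Lukashevich et al. [1] draw the scenarios from the ALOE mixture [2], which goes back to Karp and Luby [3]. Their main result [1, Theorem III.5] is that

$$N\ \ge\ \Big\lceil 2K\ln\tfrac1\delta+2d+2dK\ln(2K)\Big\rceil,\qquad K=\frac{M(1-\pi)}{\eta},\tag{1}$$

scenarios suffice for confidence $1-\delta$. Here $d$ is the dimension of the problem, and $M$ and $\pi$ are constants of the sampler, recalled below. They bound a density ratio and then apply the theorem of Calafiore and Campi [4].

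Most of the work lies in that theorem. It needs a Helly-type result that at most $d$ scenarios determine the optimizer, a count over subsets of the sample, and the inversion of a binomial estimate. One can substitute sharper scenario bounds [5], [6] or sample compression [7], but these routes still go through the subsamples that determine the optimizer.

Closer to our approach, Gallo et al. [8] use the fact that, under additive uncertainty, each constraint sees only its most extreme scenario. They certify all feasible points by applying [5], with the number of constraints in place of $d$. Dividing the risk among constraints is the classical Bonferroni approximation [9], and scenario bounds for separate constraints appear in [10]. For the present sampler, however, an even division with the obvious estimate gives the sample size $M^2\ln(M/\delta)$. This does not recover (1), since $K$ can be as small as $2M$. Our new step is an uneven division that produces exactly the constant $K$.

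The paper contributes the following:

1. we prove the theorem of [1] with no use of scenario theory or convex geometry;
2. the same proof shows that $N\ge K\ln(M/\delta)$ suffices, for any cost and for all feasible points at once;
3. we show by example that this size cannot be improved in general by more than its logarithmic factor and a constant.

Section II fixes the notation and the problem. Section III contains the whole proof. Section IV gives the example, and Section V concludes. An appendix, which the proof does not use, extends (1) to one-sided limits.

## II. Background and Problem Setup

### A. Notation

We use the model of [1]. The injections are $p=x+\xi$, where $x$ is the dispatch and $\xi\sim\mathcal N(0,\Sigma)$. In the DC model, the injection limits $p^{\min}\le p\le p^{\max}$ and the angle limits $|\theta_i-\theta_j|\le\bar\theta_{ij}$ define a polytope

$$\mathcal P=\{p:\ Wp\le b\}=\{p:\ \omega_i^\top p\le b_i,\ 1\le i\le J\}.$$

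In [1, Section II-A], $W$ consists of the blocks $AB^\dagger C$, $-AB^\dagger C$, $C$ and $-C$. Here $A$ and $B$ are the incidence and admittance matrices, and $C$ accounts for the slack bus. We need only one property of this matrix: **its rows come in opposite pairs $\omega,-\omega$.** The vector $b$ is arbitrary, and $\Sigma$ may be singular.

The symbols $\mathbb P$ and $\mathbb E$ always refer to $\xi\sim\mathcal N(0,\Sigma)$, and $\Phi$ is the standard normal distribution function. We write $\sigma_i=\|\Sigma^{1/2}\omega_i\|_2$. If $\sigma_i>0$, then $\zeta_i=\omega_i^\top\xi/\sigma_i$ is standard normal.

### B. Problem Setup

Let $\mathcal X$ be the set of admissible dispatches, of dimension $d\ge1$. For $0<\eta\le1/2$, the chance-constrained OPF is

$$\min_{x\in\mathcal X}\ \operatorname{cost}(x)\quad\text{s.t.}\quad \mathbb P(x+\xi\notin\mathcal P)\le\eta.\tag{2}$$

### C. Scenario Approach

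Put $z=\Phi^{-1}(1-\eta)\ge0$ and $\Delta_i=\sigma_i z$. As in [1], let

$$\mathcal P_m=\{x:\ \omega_i^\top x\le b_i-\Delta_i\ \ \forall i\},\qquad \mathcal P_{in}=\{\xi:\ \omega_i^\top\xi\le\Delta_i\ \ \forall i\},$$

and let $\pi=\mathbb P(\xi\in\mathcal P_{in})$. With $H_i=\{\omega_i^\top\xi>\Delta_i\}$, the sampling distribution and the constant $M$ of [1] are

$$D=\sum_i\alpha_i\,\mathbb P(\,\cdot\mid H_i),\quad \alpha_i=\frac{\mathbb P(H_i)}{\sum_j\mathbb P(H_j)},\qquad M=\frac{\sum_i\mathbb P(H_i)}{\max_i\mathbb P(H_i)}.$$

Given independent $\xi^1,\dots,\xi^N\sim D$, the scenario problem is

$$\min_{x\in\mathcal X}\ \operatorname{cost}(x)\quad\text{s.t.}\quad x\in\mathcal P_m,\quad x+\xi^t\in\mathcal P,\ \ 1\le t\le N.\tag{3}$$

A row with $\sigma_i=0$ has weight zero, and its limit holds almost surely for every $x\in\mathcal P_m$. We therefore drop such rows. The remaining rows are still paired, and there are some because $\pi<1$, as assumed in [1].

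For each remaining row, $H_i=\{\zeta_i>z\}$ has probability $\eta$. So $M$ is simply the number of these rows, and $\alpha_i=1/M$. Let

$$S=\sum_{i=1}^M\mathbf 1_{H_i}$$

count the events $H_i$ that occur. Then $1-\pi=\mathbb P(S\ge1)\ge\eta$, so $K\ge M$. The definition of $D$ becomes

$$D(F)=\frac1M\sum_{i=1}^M\frac{\mathbb P(F\cap H_i)}{\eta}=\frac{\mathbb E[S\,\mathbf 1_F]}{M\eta}\qquad\text{for every event }F.\tag{4}$$

## III. Proof

### A. Idea and Sketch

We give limit $i$ a risk budget $\eta_i$, with $\sum_i\eta_i\le\eta$. A single scenario in the upper $\eta_i$-tail of $\zeta_i$ forces every feasible dispatch to respect that budget. It is therefore enough for the sample to hit $M$ fixed half-spaces.

By (4), the sampler favors a tail in proportion to the mean of $S$ on it. So we take $\eta_i$ inversely proportional to $\mathbb E[S\mid H_i]$. We must check that this mean does not drop further out in the tail, and that the budgets sum to at most $\eta$.

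### B. Overlap in the Tails

The first fact follows from the one-dimensional case of Anderson's inequality [11], in the manner of Šidák [12]. We prove it directly.

**Theorem III.1.** *For every $i\le M$ and $u\ge z$, we have $\mathbb E[S\mid\zeta_i>u]\ge\mathbb E[S\mid\zeta_i>z]$.*

*Proof.* Since $z\ge0$, a pair of rows $\pm\omega_j$ contributes $\mathbf 1\{|\zeta_j|>z\}$ to $S$. Write $\zeta_j=\rho\zeta_i+Y$, where $Y$ is a centered Gaussian independent of $\zeta_i$, and choose the member of the pair with $\rho\ge0$. Given $\zeta_i=r$, the mean contribution of the pair is $\mathbb P(|\rho r+Y|>z)$.

This is nondecreasing in $r\ge0$. If $Y=0$, that is clear. Otherwise, with $f$ the density of $Y$, its derivative is

$$\rho\,\big[f(z-\rho r)-f(z+\rho r)\big]\ge0,$$

because $|z-\rho r|\le z+\rho r$. Summing over the pairs shows that $\mathbb E[S\mid\zeta_i=r]$ is nondecreasing in $r\ge 0$. Its average over $\{\zeta_i>u\}$ is thus at least its average over $\{\zeta_i>z\}$. ∎

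### C. Risk Allocation

Inequality (5) below is de Caen's lower bound on the probability of a union [13]. Its one-line derivation uses the identity behind the estimator of [2], [3].

**Theorem III.2.** *Let $\delta\in(0,1)$, $\eta\in(0,1/2]$ and $N\ge K\ln(M/\delta)$. With probability at least $1-\delta$, every feasible point of Problem (3) is feasible for Problem (2).*

*Proof.* Put

$$s_i=\mathbb E[S\mid H_i],\qquad \eta_i=\frac{\eta^2}{(1-\pi)\,s_i},\qquad z_i=\Phi^{-1}(1-\eta_i).$$

First, the budgets fit. We have $\sum_i\mathbf 1_{H_i}/S=1$ on $\{S\ge1\}$, so Jensen's inequality gives

$$1-\pi=\sum_{i=1}^M\eta\,\mathbb E\Big[\frac1S\,\Big|\,H_i\Big]\ \ge\ \sum_{i=1}^M\frac{\eta}{s_i}.\tag{5}$$

Hence $\sum_i\eta_i\le\eta$. In particular, $z_i\ge z$.

Second, every tail is hit. By (4) and Theorem III.1,

$$D(\zeta_i>z_i)=\frac{\eta_i\,\mathbb E[S\mid\zeta_i>z_i]}{M\eta}\ \ge\ \frac{\eta_i s_i}{M\eta}=\frac1K.$$

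So, outside an event of probability at most $M(1-1/K)^N\le Me^{-N/K}\le\delta$, each $i$ has a scenario $\xi^t$ with $\omega_i^\top\xi^t>\sigma_iz_i$.

In that case, any $x$ feasible for (3) satisfies $b_i-\omega_i^\top x>\sigma_iz_i$ for every $i$. Therefore

$$\mathbb P(x+\xi\notin\mathcal P)\le\sum_{i=1}^M\mathbb P(\zeta_i>z_i)=\sum_{i=1}^M\eta_i\le\eta.\qquad ∎$$

The budgets appear only in the proof, and the algorithm never computes them.

### D. The Original Sample Bound

As in [4], calling $\bar x_N$ a solution of the chance-constrained problem means that it satisfies the chance constraint. Nothing is claimed for samples that make (3) infeasible. This is the sense in which [1] proves its theorem, and Section IV shows that optimality for (2) cannot be meant.

**Theorem III.3** ([1, Theorem III.5]). *Assume that, for every sample, Problem (3) is either infeasible or has a unique optimal solution $\bar x_N$. Let $\delta\in(0,1)$, $\eta\in(0,1/2]$ and*

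$$N\ge\left\lceil 2M\frac{(1-\pi)\ln\frac1\delta}{\eta}+2d+2dM(1-\pi)\frac{\ln\frac{2M(1-\pi)}{\eta}}{\eta}\right\rceil .$$

*Then, with probability at least $1-\delta$, $\bar x_N$ is a feasible solution of Problem (2) whenever it exists.*

*Proof.* The displayed bound is (1). Since $d\ge1$ and $K\ge M$, it gives $N\ge K\ln\frac1\delta+K\ln M$. Apply Theorem III.2. ∎

The uniqueness assumption is not used. When $\delta\ge1/M$, the size $K\ln(M/\delta)$ is smaller than (1) by a factor of at least $d$.

## IV. Synthetic Example

Let $\mathcal P=[-a,a]^n$, $\Sigma=I_n$, $\mathcal X=\mathbb R^n$ and $\operatorname{cost}(x)=-\sum_ix_i$. Then $M=2n$, and $K\le M^2$ by the union bound. For fixed $N$, Problem (3) is feasible with probability tending to one as $a\to\infty$. When it is feasible,

$$(\bar x_N)_i=a-\max\{z,\xi_i^1,\dots,\xi_i^N\}.$$

*a) Feasibility and optimality:* For $n=1$, the only possible atom of $\bar x_N$ is $a-z$. This point violates the chance constraint, because its upper limit alone uses the whole risk $\eta$. So $\bar x_N$ equals the optimum of (2) with probability zero.

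*b) Sharpness:* Take $n\ge4$, $\eta\le1/M$ and $u=\Phi^{-1}(1-4\eta/n)\ge z$. By (4),

$$D(\xi_i>u)=\frac{4\,\big(1+2(n-1)\eta\big)}{nM}\le\frac8{nM}.$$

The expected number of coordinates in which some scenario exceeds $u$ is thus at most $8N/M$. By Markov's inequality, this number reaches $n/2$ with probability at most $32N/M^2\le32N/K$.

If it does not, more than $n/2$ upper limits fail at $\bar x_N$ independently, each with probability at least $4\eta/n$. The total risk is then at least $1-e^{-2\eta}>\eta$. Letting $a\to\infty$, we see that confidence $1-\delta$ requires $N\ge(1-\delta)K/32$.

## V. Conclusion

The sample bound of [1] follows from hitting one half-space per operating limit. The proof uses Gaussian fluctuations and two-sided limits, which are both part of that model, in place of the general theory of random convex programs. It never uses the cost or the shape of $\mathcal X$, so the guarantee also covers suboptimal dispatches and discrete decisions.

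## Appendix: One-Sided Limits

Unpaired rows do not occur in the OPF model of [1]. For completeness, we show that (1) holds for them too. The argument rounds the individual risks to a grid, an idea related to the discretization of Luedtke and Ahmed [14].

**Theorem A.1.** *Let $W$ be arbitrary, and let $\mathcal X$ lie in an affine space of dimension $d\ge0$. The conclusion of Theorem III.2 holds if $N\ge K\ln\frac1\delta+2dK\ln(2M)$, and hence under (1).*

*Proof.* If $M=1$, every point of $\mathcal P_m$ satisfies the chance constraint, so let $M\ge2$. Put $h=\eta/(4M)$ and $v_i(x)=\mathbb P(\omega_i^\top(x+\xi)>b_i)$. Label $x$ by $(k_1,\dots,k_M)$, where $k_i$ counts the $k\in\{1,\dots,4M-1\}$ with $v_i(x)\ge kh$. On $\mathcal P_m$ we have $v_i\le\eta$, so $k_ih\le v_i(x)\le(k_i+1)h$.

Each condition $v_i(x)\ge kh$ is a linear inequality in $x$. Let $R(L,d)$ be the largest number of truth patterns of $L$ linear inequalities in dimension $d$. The points with a given pattern form a convex set, which a new inequality can split only if its boundary hyperplane meets the set. Thus $R(L,d)\le R(L-1,d)+R(L-1,d-1)$, with $R(0,d)=R(L,0)=1$. By induction, $R(L,d)\le(L+1)^d$. Taking $L=M(4M-1)$ shows that there are at most $(2M)^{2d}$ labels.

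Fix the label of some $x\in\mathcal X\cap\mathcal P_m$ that violates the chance constraint. With $\Phi^{-1}(1)=\infty$, put

$$F=\bigcup_i\{\zeta_i>\Phi^{-1}(1-k_ih)\}\subseteq\{S\ge1\}.$$

A scenario in $F$ makes every point with this label infeasible for (3). The $i$th set of the union lies inside the event that $x+\xi$ violates limit $i$, and omits at most $h$ of its probability. Hence $\mathbb P(F)>\eta-Mh=3\eta/4$.

Put $\kappa=K/M\ge1$, so that $\mathbb P(S\ge1)=\kappa\eta$.

- If $\kappa\ge4/3$, then (4) gives $D(F)\ge3/(4M)\ge1/K$.
- If $\kappa<4/3$, use $\mathbb P(F\cap H_i)\ge\mathbb P(F)+\eta-\kappa\eta$ in (4). This gives $D(F)\ge\frac74-\kappa\ge\frac1{2\kappa}\ge\frac1K$.

A union bound over the labels leaves a failure probability of at most $(2M)^{2d}e^{-N/K}\le\delta$. ∎

## References

[1] A. Lukashevich, V. Gorchakov, P. Vorobev, D. Deka, and Y. Maximov, "Importance sampling approach to chance-constrained DC optimal power flow," arXiv:2111.11729, November 2021.

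[2] A. B. Owen, Y. Maximov, and M. Chertkov, "Importance sampling the union of rare events with an application to power systems analysis," *Electronic Journal of Statistics*, vol. 13, pp. 231–254, 2019.

[3] R. M. Karp and M. Luby, "Monte-Carlo algorithms for enumeration and reliability problems," in *Proc. 24th Symposium on Foundations of Computer Science*, 1983, pp. 56–64.

[4] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Transactions on Automatic Control*, vol. 51, pp. 742–753, 2006.

[5] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM Journal on Optimization*, vol. 19, pp. 1211–1230, 2008.

[6] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[7] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Machine Learning*, vol. 21, pp. 269–304, 1995.

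[8] A. J. Gallo, M. Zoggia, A. Falsone, M. Prandini, and S. Garatti, "Robustness certificates in data-driven non-convex optimization with additively-uncertain constraints," arXiv:2602.21090, 2026.

[9] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM Journal on Optimization*, vol. 17, pp. 969–996, 2007.

[10] G. Schildbach, L. Fagiano, and M. Morari, "Randomized solutions to convex programs with multiple chance constraints," arXiv:1205.2190, 2012.

[11] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, vol. 6, pp. 170–176, 1955.

[12] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, vol. 62, pp. 626–633, 1967.

[13] D. de Caen, "A lower bound on the probability of a union," *Discrete Mathematics*, vol. 169, pp. 217–220, 1997.

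[14] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM Journal on Optimization*, vol. 19, pp. 674–699, 2008.
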